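# The Modal Laws of Noisy Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which modal schemes a noisy channel obeys whatever its messages say, in the logic EDMon of Ferguson, Logan and Standefer. For an iterated mutation $\mu^*$ taken alone, the answer is one of eight decidable logics, and we determine which. For a single corruption or a single reordering it is KTB. But when a star-free mutation $\mu$ and its iteration are taken together, the schemes valid for all LTL properties are never recursively enumerable. The same holds for the schemes valid for all EDMon properties, provided that $\mu$ preserves length or can irreversibly turn one nonempty message into another. This proviso covers all four atomic mutations. The cause is topological: the messages reachable by noise form a simply connected graph, which lets schemes express the word problem of a group.

## 1 Introduction

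On its way to a runtime monitor, a message may have states dropped, repeated, swapped or overwritten. Ferguson, Logan and Standefer [7] model such faults with the mutation modals of their logic EDMon. Some of the validities they find depend on what the message says. Others, such as $[\mathtt{loss}]A\to A$, hold for every $A$ and so describe the channel itself. We call these the channel's *laws*.

A number of laws are collected in [7, §4]. It is shown there that $(\mathtt{loss}\cup\mathtt{loss}^-)^*$ obeys S5, while $(\mathtt{loss}\cup\mathtt{cor}\cup\mathtt{st})^*$ narrowly fails to. This invites a question: *what are all the laws of a given channel?*

The question differs from that of axiomatizing EDMon. A law contains no temporal, epistemic or observation operators, and a very complicated logic can have very simple laws. Corruption, for example, is reflexive and symmetric, and its iteration is an equivalence relation. We will see that nothing more can be said about either modal separately. One might then expect the axioms of dynamic logic to account for their interaction. In fact no effective list of axioms does.

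### 1.1 Comparison With Prior Work

Determining the valid schemes of a concrete modality by means of "buttons" and "switches" is due to Hamkins and Löwe [9]; see also [8], and [17] for Grz.2. Our classification of iterated noise applies their method.

The closest work on corruption is by Kudinov, Shapirovsky and Shehtman [12]. They show that many unimodal logics of Hamming distance on words of a *fixed* length are undecidable, and they obtain KTB from infinite words. Theorem 5 below is a counterpart of the latter result for finite words. Our undecidability results concern all finite lengths at once, where the one-step logic is decidable.

For loss, the two-variable theory of the subword order with regular predicates is decidable over a finite alphabet [11], even with one-letter deletion added [13]. A law, however, quantifies over the predicates. Medvedev's logic, whose frames resemble those for loss, was recently proved undecidable using periodic tilings [1, 14]. Its frames omit the top of a Boolean lattice, whereas ours keep it, and we use no tilings.

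The homotopy of walks that we use is a variant of the one in [3]. Chandgotia et al. [5] use groups of this kind to prove undecidability results about graph homomorphisms from the square grid. A continuous ancestor of our obstruction is Smale's theorem on open maps and fundamental groups [16].

### 1.2 Contributions

We show that

- the laws of $[\mu^*]$ always form one of eight logics, which can be read off from $\mu$ (Theorem 4);
- the laws of $[\mathtt{cor}]$, and those of $[\mathtt{ooo}]$, are exactly KTB (Theorem 5);
- for every star-free $\mu$, the schemes in $[\mu]$ and $[\mu^*]$ whose LTL instances are all valid form a $\Pi^0_1$-hard set (Theorem 13);
- so do the laws in these two modals when $\mu$ is star-free and not *elastic*, in the sense of §2.3 (Theorem 13); and
- the logic of finite Hamming cubes with the universal modality is $\Pi^0_1$-complete (Corollary 14).

## 2 Syntax and Semantics

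### 2.1 Preliminaries

Let $\mathsf{At}$ be a countably infinite set of atoms. A *state* is a member of $\Sigma=2^{\mathsf{At}}$, and a *word* is a member of $\Sigma^*$. Each atomic mutation relates a word to itself and to the results of one fault:

- $\mathtt{loss}$ deletes a state;
- $\mathtt{st}$ replaces a state by two adjacent copies of it;
- $\mathtt{ooo}$ swaps two adjacent states;
- $\mathtt{cor}$ replaces a state by any state.

Mutations are built from these by union, composition, converse and star. We identify a mutation with its relation, and write $s\sim_\mu t$. When $\mu$ is understood, $\mathrm{cone}(w)$ is $\{t:w\sim_{\mu^*}t\}$.

EDMon-formulas are evaluated at points $\langle s,\sigma\rangle\in\Sigma^*\times\Sigma^\omega$, and are valid when true at all points. Besides the Boolean clauses, we need three facts from [7, §2.3]:

- an LTL-formula is true at $\langle s,\sigma\rangle$ iff it is true of the trace $s.\sigma$;
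- $s,\sigma\vDash\mathtt DA$ iff $s,\tau\vDash A$ for every $\tau$;
- $s,\sigma\vDash\langle\mu\rangle A$ iff $t,\sigma\vDash A$ for some $t$ with $s\sim_\mu t$.

Recall that a *p-morphism* $f$ between frames maps the successors of each $s$ onto the successors of $f(s)$. Pulling an assignment back along $f$ preserves truth. We write $[n]$ for $\{1,\dots,n\}$.

### 2.2 Laws

A *scheme* is built from variables by Boolean connectives and mutation modals. It is

- *frame-valid* if it is true at every word under every assignment of sets of words to its variables;
- a *law* if every substitution of EDMon-formulas for its variables is valid;
- an *LTL-law* if every substitution of LTL-formulas is valid.

Mutations leave $\sigma$ alone, so frame-valid schemes are laws. Laws are of course LTL-laws.

To refute schemes we use the suffix $\sigma_0=\emptyset\emptyset\emptyset\cdots$. A subset of a cone is *definable* if there is a formula $A$ such that it consists of the words $s$ of the cone with $s,\sigma_0\vDash A$. It is *LTL-definable* if $A$ can be taken in LTL. A function with finite range is definable if its fibres are. A scheme in $[\mu]$ and $[\mu^*]$ that fails in a cone under a definable assignment is not a law, and likewise for LTL.

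### 2.3 Steps and Profiles

Write $\mathtt{ins}$ for $\mathtt{loss}^-$. Converses can be pushed onto atomic mutations, and $\mathtt{ooo}$ and $\mathtt{cor}$ are symmetric. So each $\mu$ is built by union, composition and star from some of
$$\mathtt{st},\quad\mathtt{ins},\quad\mathtt{st}^-,\quad\mathtt{loss},\quad\mathtt{ooo},\quad\mathtt{cor}.$$
Those that occur are the *steps* of $\mu$.

**Lemma 1.** Let $\beta$ be the union of the steps of $\mu$. Then $\beta\subseteq\mu$ and $\mu^*=\beta^*$. If $\mu$ is star-free, then $\mu\subseteq\beta^k$ for some $k\ge1$.

*Proof.* All mutations are reflexive, so $\mu_1\cup\mu_2\subseteq\mu_1;\mu_2$. Given this, induction on $\mu$ yields $\beta\subseteq\mu\subseteq\beta^*$, as well as the last claim. ∎

Now $\mathtt{st}\subseteq\mathtt{ins}$, $\mathtt{st}^-\subseteq\mathtt{loss}$ and $\mathtt{ooo}\subseteq\mathtt{cor};\mathtt{cor}$. So $\mu^*$ depends only on the *profile* of $\mu$: its strongest lengthening step, its strongest shortening step, and its strongest length-preserving step. We mark an absent entry by a dash.

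Call $\mu$ *one-way* if it lacks $\mathtt{cor}$ and its first two entries are not $(-,-)$, $(\mathtt{st},\mathtt{st}^-)$ or $(\mathtt{ins},\mathtt{loss})$. Call $\mu$ *elastic* if it has both a lengthening and a shortening step and is not one-way. Equivalently, $\mu$ is elastic when it can change length and $\mu^*$ is symmetric on nonempty words. No atomic mutation is elastic.

### 2.4 Some Definable Sets

Given distinct atoms $p_1,\dots,p_n$, a state has *type $i$* if it contains $p_i$ and none of the others. Let $\alpha_i$ be the propositional formula saying so. Let $a_i=\{p_i\}$, and let $\#_i(s)$ count the states of type $i$ in $s$.

**Lemma 2.** The following conditions on $s$ are LTL-definable: $\#_i(s)\ge j$; the $j$th state of $s$ exists and has type $i$; the first state of $s$ with type in a given set $J$ has type $i\in J$. The conditions $|s|>j$ and $|s|\equiv j\pmod m$ are definable.

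*Proof.* No state of $\sigma_0$ has a type. So the first three are expressed by the LTL-formula "$\alpha_i$ holds at least $j$ times", by $\mathtt X^{j-1}\alpha_i$, and by $(\neg\bigvee_{j\in J}\alpha_j)\mathbin{\mathtt U}\alpha_i$. As observed in [7, §4.2], $\mathtt{DX}^jp\lor\mathtt{DX}^j\neg p$ expresses $|s|>j$.

For congruence, use $m$ types, indexed modulo $m$, and a further atom $e$. Put
$$\theta_j=\alpha_1\land\Big(\big(\neg e\land\textstyle\bigwedge_i(\alpha_i\to\mathtt X\alpha_{i+1})\big)\mathbin{\mathtt U}(e\land\alpha_j)\Big),$$
$$Z=\neg\mathtt{DF}(e\land\mathtt Xe)\land\neg\mathtt{DF}(e\land\mathtt X\neg e).$$
At $\langle t,\sigma_0\rangle$, the formula $\theta_j$ says that the types cycle up to the first occurrence of $e$, whose position is congruent to $j$. The formula $Z$ says that no non-final state of $t$ contains $e$. Since $\mathtt{cor}^*$ is equality of length, $\langle\mathtt{cor}^*\rangle(\theta_j\land Z)$ defines the nonempty words of length congruent to $j$. The empty word is already definable. ∎

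In particular, in a cone that uses only the states $a_1,\dots,a_n$, every finite set is LTL-definable.

## 3 One Modal at a Time

### 3.1 Iterated Noise

We begin with a lemma that will be used twice.

**Lemma 3.** Let $\mu$ be one-way.

(a) Any two words in a cone have a common $\mu^*$-successor.

(b) For each $n$ there are a word $w$ and an LTL-definable map $X:\mathrm{cone}(w)\to\mathcal P([n])$ with $X(w)=\emptyset$ and the following properties. Each step fixes $X$ or adds one element. From any word, any one missing element can be added by a sequence of steps. From $w$, the elements $1,\dots,n$ can be added in turn with one step each.

*Proof.* Let $v=a_{n+1}\cdots a_{n+m}$ for any $m\ge1$. There are four cases.

| Case | Profile | $w$ | $i\in X(s)$ iff | Adding $i$ |
|---|---|---|---|---|
| A | has $\mathtt{ins}$ | $v$ | $\#_i(s)\ge1$ | insert $a_i$ |
| B | $(\mathtt{st},-)$ | $a_1\cdots a_nv$ | $\#_i(s)\ge2$ | double $a_i$ |
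| C | $(-,\mathtt{st}^-)$ | $a_1a_1\cdots a_na_nv$ | $\#_i(s)=1$ | merge the two $a_i$ |
| D | has $\mathtt{loss}$ | $a_1\cdots a_nv$ | $\#_i(s)=0$ | delete every $a_i$ |

Case A lacks $\mathtt{loss}$, case D lacks $\mathtt{ins}$, and all lack $\mathtt{cor}$, so $X$ never shrinks. In case C, copies separated by swaps can be reunited by swaps. The rest of (b) is immediate.

For (a), take the concatenation of the two words in case A, and the empty word $\varepsilon$ in case D. In case B, take the larger length of each run or, if $\mathtt{ooo}$ is present, the larger multiplicity of each state. In case C, reduce each run or each multiplicity to one. ∎

Our eight logics are listed below. Each is finitely axiomatized, and complete for the indicated finite rooted preorders, hence decidable (see [4]). Here M is McKinsey's axiom $\Box\Diamond P\to\Diamond\Box P$, and the subscript 2 adds the axiom of depth at most two.

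| Logic | Finite frames |
|---|---|
| S4.2 | those with a greatest cluster |
| S4.2M | those whose greatest cluster is a single point |
| Grz.2 | partial orders with a greatest point |
| S4.3 | chains of clusters |
| S4.3M | chains of clusters ending in a single point |
| S4.3M₂ | a cluster followed by a point |
| S4.4 | a point followed by a cluster |
| S5 | clusters |

**Theorem 4.** For every mutation $\mu$, the laws in the single modal $[\mu^*]$ coincide with the frame-valid schemes in that modal, and form the following logic.

| Lengthening, shortening | neither $\mathtt{ooo}$ nor $\mathtt{cor}$ | $\mathtt{ooo}$ without $\mathtt{cor}$ | $\mathtt{cor}$ |
|---|---|---|---|
| $-,\ -$ | (does not occur) | S5 | S5 |
| $\mathtt{st},\ -$ | S4.2 | S4.2 | S4.3 |
| $\mathtt{ins},\ -$ | S4.2 | S4.2 | S4.3 |
| $-,\ \mathtt{st}^-$ | Grz.2 | S4.2 | S4.3 |
| $-,\ \mathtt{loss}$ | Grz.2 | S4.2M | S4.3M |
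| $\mathtt{ins},\ \mathtt{st}^-$ | S4.2 | S4.2 | S4.4 |
| $\mathtt{st},\ \mathtt{loss}$ | S4.2M | S4.2M | S4.3M₂ |
| $\mathtt{st},\ \mathtt{st}^-$ | S5 | S5 | S5 |
| $\mathtt{ins},\ \mathtt{loss}$ | S5 | S5 | S5 |

*Proof.* In each case we check that the logic is frame-valid, and give a definable p-morphism from a cone onto each of its listed frames.

*The S5 entries.* Here $\mu^*$ is an equivalence relation. Map $\mathrm{cone}(a_1\cdots a_m)$ onto an $m$-point cluster, using length modulo $m$ if $\mu$ can lengthen. Otherwise use the type of the first state, counting an untyped state as type 1.

*The other entries with $\mathtt{cor}$.* Words of equal length are equivalent. If length can change in just one direction, each cone is a chain of clusters indexed by length. This chain ends in the single point $\varepsilon$ when $\mathtt{loss}$ is present. For $(\mathtt{ins},\mathtt{st}^-)$, the frame is $\varepsilon$ followed by the cluster of nonempty words. For $(\mathtt{st},\mathtt{loss})$, it is the reverse. This gives soundness.

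For the p-morphisms, start from a word of suitable length. Let the length of a word, truncated if necessary, select the target cluster. Let the type of its first state select a point of that cluster. The word $\varepsilon$, when needed, supplies the single point.

*The one-way entries.* Lemma 3(a) gives S4.2. In case D every word sees $\varepsilon$, which sees only itself, and this gives M. In the two Grz.2 entries every nontrivial step shortens, so cones are finite partial orders.

Conversely, order $\mathcal P([n])\times[m]$ by inclusion of first coordinates. This frame maps onto any rooted preorder $F$ that has a greatest cluster and has $n$ clusters, each of size at most $m$. To see this, regard $Y\subseteq[n]$ as a set of clusters of $F$, and add the root cluster to it. If the result is a chain, select its maximum. Otherwise select the greatest cluster of $F$. The second coordinate chooses a point of the selected cluster, through a fixed surjection. This map is monotone, and any higher cluster can be selected by adding it to $Y$. So it is a p-morphism.

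When $F$ is a partial order we take $m=1$ and compose with the map $X$ of Lemma 3. This settles Grz.2.

In the remaining entries we pair $X$ with a map $d$ into $[m]$. If $\mu$ can lengthen, $d$ is length modulo $m$. It can be reset, without changing $X$, by inserting or doubling $a_{n+1}$. Otherwise $\mu$ has $\mathtt{ooo}$, and $d$ records which state of $v$ comes first. In cases A, B and C, the pair $(X,d)$ is the required p-morphism.

In case D, states of $v$ can be lost, and they never return. Send every word lacking one of them to the greatest point of $F$, and treat the other words as before. The result is again a p-morphism. All these maps are definable by Lemma 2. ∎

In particular, the logic of $(\mathtt{loss}\cup\mathtt{cor}\cup\mathtt{st})^*$, the near miss of [7], is exactly S4.3M₂.

### 3.2 A Single Fault

Recall that KTB is the logic of reflexive symmetric frames. Call two vertices of a graph *close* if they are equal or adjacent. In a tree, let $r_b$ be the map that fixes $b$ and moves every other vertex one edge toward $b$. It preserves closeness, and sends each vertex to a close one.

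**Theorem 5.** For the single modal $[\mathtt{cor}]$, and for the single modal $[\mathtt{ooo}]$, the frame-valid schemes, the laws and the LTL-laws are all KTB.

*Proof.* Both relations are reflexive and symmetric. Suppose that a scheme of modal depth $d$ is not in KTB. By unravelling, it fails at a vertex $o$ of some finite tree $T$, with closeness as the relation.

Regard $\mathcal P([n])$ as the $n$-dimensional cube. We choose a closeness-preserving map $f:\mathcal P([n])\to T$ at random. Put $f(\emptyset)=o$ and proceed by increasing size. For nonempty $Y$, the closed neighbourhoods of the vertices $f(Y\setminus\{i\})$, $i\in Y$, meet pairwise, since those for $i$ and $j$ both contain $f(Y\setminus\{i,j\})$. Pairwise intersecting subtrees have a common vertex. Choose $f(Y)$ uniformly among the common vertices.

Fix $b\in T$ and $Y$ with $|Y|<d$, and condition on the values of $f$ on subsets of $Y$. For $z\notin Y$, consider the event
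$$f(Y'\cup\{z\})=r_b(f(Y'))\quad\text{for all }Y'\subseteq Y.$$
Each required value is permitted once the smaller ones have been chosen as required. So the event has probability at least $\delta=|T|^{-2^d}$. The events for different $z$ are conditionally independent. Hence the probability that, for some $Y$ and $b$, none occurs is at most $n^d|T|(1-\delta)^{n-d}$. This is below 1 for large $n$.

So for some $f$, whenever $|Y|<d$, each neighbour of $f(Y)$ is the image of a neighbour of $Y$. Pull the assignment back along $f$. By induction, $Y$ and $f(Y)$ agree on formulas of depth at most $d-|Y|$. Thus the scheme fails in the cube.

It remains to give LTL-definable p-morphisms onto the cube. For $\mathtt{cor}$, send $s\in\Sigma^n$ to its set of positions of type 1.

For $\mathtt{ooo}$ we borrow a colouring from [2]. Let $w$ consist of distinct states $a_j$, divided into sets $V_1,\dots,V_n$ with $|V_i|=3^i$. Give a pair of states the least index of a set that it meets. Send a rearrangement of $w$ to the set of those $i$ for which it inverts an odd number of pairs of index $i$. A swap toggles exactly one index. Moreover, every rearrangement has an adjacent pair of each index $i$. Otherwise all neighbours of members of $V_i$ would lie in earlier sets, giving $3^i\le2(3+\dots+3^{i-1})$, which is false. ∎

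## 4 Both Modals Together

From now on $\mu$ is star-free and $k$ is as in Lemma 1. We write $\Box,\Diamond$ for $[\mu],\langle\mu\rangle$, and $\Box^*,\Diamond^*$ for $[\mu^*],\langle\mu^*\rangle$.

### 4.1 The Shape of a Cone

Join two words by an undirected edge when a step of $\mu$ takes one to the other. Loops are allowed. Two walks are *homotopic* if one can be turned into the other by repeatedly exchanging a segment for another with the same ends, where the two segments have at most six edges in total. A connected set of words is *simply connected* if every closed walk in it is homotopic, within the set, to a trivial walk. Any two of its walks with the same ends are then homotopic.

**Lemma 6.** Every cone is simply connected.

*Proof.* *Suppose $\mu$ has $\mathtt{loss}$.* Any two walks that delete the states of a word one at a time are homotopic, since consecutive deletions can be interchanged. If $s$ and $t$ are adjacent, some word is obtained from each by at most one deletion. So the edge from $s$ to $t$, followed by a deletion walk from $t$ to $\varepsilon$, is homotopic to a deletion walk from $s$. Applying this along a closed walk contracts it.

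*Suppose $\mu$ has $\mathtt{ins}$.* Edges are undirected, so the same argument shows that $\Sigma^*$ is simply connected. Let $\pi$ be a closed walk in $\mathrm{cone}(w)$. Prefixing one state to all its words gives another closed walk in the cone, joined to $\pi$ by a ladder of squares. It therefore suffices to contract the walk $w.\pi$. To do so, prefix $w$ to a contraction of $\pi$ in $\Sigma^*$. Every word beginning with $w$ is in the cone.

*Suppose $\mu$ has neither.* Divide the cone into *layers*, its components under length-preserving steps. We first show that each layer is simply connected. Without $\mathtt{cor}$ and $\mathtt{ooo}$, layers are single words.

With $\mathtt{cor}$, a layer is some $\Sigma^n$. Replace each swap by two corruptions. Corruptions at different positions commute, and consecutive corruptions at one position merge. These moves contract any closed walk.

With $\mathtt{ooo}$ but not $\mathtt{cor}$, a layer consists of the rearrangements of a word. Base a closed walk at a word in which equal states are consecutive. The walk spells a product of adjacent transpositions that fixes this word. The stabilizer of the word is generated by transpositions of equal neighbours, and these traverse loops. The Coxeter relations of the symmetric group have length at most six, so the walk is homotopic to a sequence of loops.

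Now choose a *normal* word in each layer: respectively its only word, the word $\emptyset^n$, or the word sorted in a fixed order of the states. An edge between layers doubles a state. Bring its shorter end to normal form, and copy each step at the longer end, treating the doubled state as a block. Each copy takes at most two steps, and the longer end also arrives at its normal form. This gives a ladder of cycles, each of length at most five, from our edge to an edge between normal words.

Since layers are simply connected, it remains to contract closed walks among normal words. Described by their run lengths, the normal words of the cone form a product of intervals of integers. There, moves in different coordinates commute and opposite moves cancel. ∎

*Example.* With indices modulo $q$, consider the scheme
$$\neg\Big(P_0\land\Box^*\bigwedge_i\Big(P_i\to\Diamond P_{i+1}\land\Box(P_{i-1}\lor P_i\lor P_{i+1})\land\bigwedge_{j\ne i}\neg P_j\Big)\Big).$$
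It says that there is no clock which each fault moves by at most one tick and which can always be advanced. It fails on the reflexive $q$-cycle, so it does not follow from KTB and dynamic logic.

Yet for $q\ge5$ it is a law of $\mathtt{cor}$. The net number of ticks around a triangle or square is a multiple of $q$, hence zero. These cycles suffice to contract all closed walks in $\Sigma^n$. So the clock lifts to an integer-valued function, which is bounded because $\Sigma^n$ has finite diameter. At a maximum it cannot advance.

For $q=6$ the scheme is not a law of $\mathtt{ooo}$, since the rearrangements of $a_1a_2a_3$ form a hexagon. So corruption and reordering, which Theorems 4 and 5 could not tell apart, have different laws.

### 4.2 From Clocks to Groups

We now replace the clock face by a more complicated space. Put $\Delta=2k+2$ and $R=(k+6)\Delta$. A *palette* is a geodesic metric space $K$ in which every loop of length at most $R$ is contractible, together with a finite set $C\subseteq K$ of *colours*.

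Take a sequence of colours with consecutive distances at most $\Delta$. Joining them by shortest paths gives a homotopy class of paths in $K$, which we call the *class* of the sequence. It does not depend on the paths chosen.

A colouring $f:\mathrm{cone}(w)\to C$ is *smooth* if $d(f(s),f(t))\le\Delta$ whenever $s\sim_\mu t$. The following scheme says that the variables $P_c$ describe a smooth colouring:
$$\mathrm{Sm}=\Box^*\Big(\bigvee_cP_c\land\bigwedge_{c\ne c'}\neg(P_c\land P_{c'})\land\bigwedge_c\Big(P_c\to\Box\bigvee_{d(c,c')\le\Delta}P_{c'}\Big)\Big).$$

**Lemma 7.** Let $f$ be a smooth colouring of $\mathrm{cone}(w)$.

(a) The colour sequences of all walks from $w$ to $s$ in the cone have the same class, which we call the *lift* $\tilde f(s)$.

(b) If $s\sim_\mu t$, then $\tilde f(t)$ is $\tilde f(s)$ followed by the class of the sequence $f(s),f(t)$.

(c) The lift takes finitely many values on words of bounded length.

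*Proof.* Exchanging segments alters a path in $K$ by a loop of length at most $6\Delta$, so Lemma 6 gives (a). In (b), there is a walk of at most $k$ steps from $s$ to $t$, and the loop concerned has length at most $(k+1)\Delta$.

For (c), since $C$ is finite, it suffices that words of bounded length be at bounded distance from $w$. With $\mathtt{ins}$, pass from $w$ to $s$ through $w.s$. With $\mathtt{cor}$, each $\Sigma^n$ has finite diameter. With neither, there are only finitely many such words in the cone. ∎

By the Novikov–Boone theorem, there is a finitely presented group $\Gamma_0$ whose word problem is $\Sigma^0_1$-complete under many-one reductions [15, Ch. 12]. Let $\Gamma$ be the free product of $\Gamma_0$ with an infinite cyclic group $\langle z\rangle$. To a group word $g$ over $\Gamma_0$, associate $u=gzg^{-1}z^{-1}$. Then $u=1$ if $g=1$, and $u$ has infinite order otherwise. Below, $u$ always has this form.

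Let $K$ be a finite connected simplicial complex with $\pi_1(K,o)=\Gamma$, carrying its usual length metric. Sufficiently short loops lie in the open star of a vertex and are contractible. So after rescaling, all loops of length at most $R$ are contractible. Choose a finite set $C\ni o$, and a map $\rho:K\to C$ that fixes $o$ and moves points by at most 1.

Represent each generator and each inverse generator by a 1-Lipschitz loop at $o$ of positive integer duration. Concatenation gives a loop $\gamma:[0,\ell]\to K$ representing $u$. Put $c_i=\rho(\gamma(i))$. Consecutive $c_i$ are within distance 3, and the path through them differs from $\gamma$ by loops of length at most 6. So $c_0,\dots,c_\ell$ has class $u$, and $c_0=c_\ell=o$. This sequence is computable from $u$, being assembled from finitely many fixed pieces.

When $u=1$, the loop can be contracted across a grid.

**Lemma 8.** If $u=1$, there are $L>\ell$ and $h:\mathbb N^2\to K$ such that:

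- adjacent grid points have images at distance at most 1;
- $h(x,0)=\gamma(\min(x,\ell))$;
- $h(x,y)=o$ if $x=0$ or $\max(x,y)\ge L$.

*Proof.* Choose a continuous $H:[0,1]^2\to K$ with $H(a,b)=\gamma(\ell a)$ for $b\le\frac12$, and with $H(a,b)=o$ when $a\in\{0,1\}$ or $b=1$. For a large even $N$, put $L=\ell+N$ and
$$h(x,y)=H\Big(\min\big(1,\tfrac{x}{\ell+y}\big),\ \min\big(1,\tfrac yN\big)\Big).$$
The last two conditions are immediate. Consider adjacent points whose smaller second coordinate is $y$. The first argument of $H$ changes by at most $1/(\ell+y)$. If both second coordinates are at most $N/2$, then $h$ changes by at most $\ell/(\ell+y)\le1$. Otherwise $y\ge N/2$, and both arguments change by at most $2/N$. Uniform continuity then gives the bound for large $N$. ∎

The number $L$ cannot be bounded computably in $u$, so our schemes must not mention it.

### 4.3 One-Way Noise

The first scheme describes two routes that must eventually meet. One traces $u$, while the other keeps the colour $o$. Put
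$$\mathrm{Rest}(Q)=\Box^*(\Diamond^*Q\to P_o)\land\Diamond^*(Q\land\Box^*P_o),$$
$$\Phi_u=\mathrm{Sm}\land\mathrm{Rest}(Q)\land\Diamond\big(P_{c_1}\land\Diamond(P_{c_2}\land\cdots\Diamond(P_{c_\ell}\land\mathrm{Rest}(Q'))\cdots)\big).$$

**Lemma 9.** Let $\mu$ be one-way. If $u\ne1$, then $\neg\Phi_u$ is frame-valid. If $u=1$, it is not an LTL-law.

*Proof.* Suppose $\Phi_u$ holds at $w$, and let $f$ be the colouring it describes. By $\mathrm{Rest}(Q)$, some sequence of steps leads from $w$ to a $Q$-word $t_1$ whose whole cone has colour $o$. Every word on the way sees $t_1$, and so has colour $o$ too. Hence $\tilde f$ equals $1$ throughout $\mathrm{cone}(t_1)$.

By Lemma 7(b), the nested diamonds lead to a word with lift $u$. Applying the same reasoning to $\mathrm{Rest}(Q')$ there gives a word $t_2$ such that $\tilde f$ equals $u$ throughout $\mathrm{cone}(t_2)$. The two cones meet by Lemma 3(a). So $u=1$.

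Now suppose $u=1$. Take $L$ and $h$ from Lemma 8, and take $w$ and $X$ from Lemma 3 with $n=2L$. Let $x(s)$ count the members of $X(s)$ that are at most $L$, and let $y(s)$ count the rest. Colour $s$ by $\rho(h(x(s),y(s)))$. Let $Q$ mean $x=0$, and let $Q'$ mean $y=0$. This assignment is LTL-definable. The colouring is smooth, since $\mu$-related words have colours within $k+2$.

A word that sees $Q$ has $x=0$, hence colour $o$. Adding the last $L$ elements to $X(w)$ reaches a $Q$-word whose cone has colour $o$. So $\mathrm{Rest}(Q)$ holds at $w$.

Adding $1,\dots,\ell$ in turn produces the colours $c_1,\dots,c_\ell$. Beyond the word so reached, any word that sees $Q'$ has $y=0$ and $x\ge\ell$, hence colour $o$. Adding $\ell+1,\dots,L$ supplies the witness for $\mathrm{Rest}(Q')$. So $\Phi_u$ holds at $w$. ∎

### 4.4 All Other Noise

When faults can be undone, we cannot ask the colour to settle down. Instead we describe an endless route, and use a clock to stop it from idling forever.

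The clock is a second palette: a circle of circumference $R+1$, with its integer points as colours. Let $\mathrm{Sm}'$ be its smoothness scheme, in variables $T_j$ indexed modulo $R+1$.

The route has *phases* $0,\dots,\ell-1,+,-$, with transitions
$$0\to1\to\cdots\to\ell-1\to{+}\to{-}\to0,\qquad{+}\to{+},\qquad{-}\to{-}.$$
Put $c_+=c_-=o$. Let $\epsilon(a)=-1$ for the phase $-$, and $\epsilon(a)=1$ for all other phases. Using a variable $Q_a$ for each phase, define
$$\Psi_u=\mathrm{Sm}\land\mathrm{Sm}'\land Q_0\land\Box^*\bigwedge_{a,j}\Big(Q_a\land T_j\to P_{c_a}\land\Diamond\Big(T_{j+\epsilon(a)}\land\bigvee_{a\to b}Q_b\Big)\Big),$$
$$\Psi_u^+=\Psi_u\land\Diamond^*\Box^*\bigwedge_a\neg Q_a.$$

**Lemma 10.** Suppose $\mu$ is not one-way and $u=1$. Then $\neg\Psi_u$ is not an LTL-law. If moreover $\mu$ can lengthen but cannot shorten, then $\neg\Psi^+_u$ is not a law.

*Proof.* Take $L$ and $h$ from Lemma 8. We first find a word $w$, maps $x,y:\mathrm{cone}(w)\to\{0,\dots,L\}$, and a set $W\ni w$, all LTL-definable, such that:

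- $x(w)=y(w)=0$, and a step changes each of $x,y$ by at most one;
- from any $s\in W$, each neighbour of $(x(s),y(s))$ in the grid $\{0,\dots,L\}^2$ is attained by one step within $W$.

There are four cases.

1. If $\mu$ has $\mathtt{cor}$, take $w=a_3^{2L}$, $x=\min(\#_1,L)$ and $y=\min(\#_2,L)$. Define $W$ by $\#_1,\#_2\le L$ and $\#_1+\#_2+\#_3=2L$. The required steps are corruptions to or from type 3.
2. Otherwise, if $\mu$ has $\mathtt{ins}$ and $\mathtt{loss}$, take $w=\varepsilon$ and the same $x,y$. Define $W$ by $\#_1,\#_2\le L$.
3. Otherwise, if $\mu$ has $\mathtt{st}$ and $\mathtt{st}^-$, take $w=a_1a_2$, $x=\min(\#_1-1,L)$ and $y=\min(\#_2-1,L)$. Let $W=\{a_1^{i+1}a_2^{j+1}:0\le i,j\le L\}$.
4. Otherwise the only step is $\mathtt{ooo}$. Take $w=a_1\cdots a_{2L+2}$. Let $x$ count those of $a_2,\dots,a_{L+1}$ that precede $a_1$, and let $y$ count those of $a_{L+3},\dots,a_{2L+2}$ that precede $a_{L+2}$. Obtain $W$ by sliding $a_1$ within the first half of $w$ and $a_{L+2}$ within the second.

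Give each word the colour $\rho(h(x,y))$ and the clock value $x+y$ modulo $R+1$. Both colourings are smooth, because $\Delta=2k+2$.

Assign phases just to the words of $W$ on the boundary of the grid. The point $(i,0)$ has phase $i$ for $i<\ell$. The rest of the bottom side and the right side have phase $+$, except for $(L,L)$. All remaining boundary points have phase $-$. By Lemma 8, each phase carries the correct colour. Moving one place counterclockwise supplies the required successor. So $\Psi_u$ holds at $w$.

If $\mu$ can lengthen but cannot shorten, we are in case 1. Restrict $W$ to words of length $2L$, which is a definable condition. Then lengthening $w$ witnesses the extra conjunct of $\Psi^+_u$. ∎

**Lemma 11.** Suppose $\Psi_u$ holds at $w$, and both lifts take finitely many values on the words that have a phase. Then $u=1$.

*Proof.* The scheme supplies an infinite sequence $w=s_0\sim_\mu s_1\sim_\mu\cdots$, with phases following the transitions. If its phases were eventually all $+$, or eventually all $-$, the clock would wind forever in one direction. Its lift would then take infinitely many values.

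So phase 0 recurs infinitely often. Choose two occurrences with the same lift in $K$. By Lemma 7(b), the colour sequence between them has trivial class. But it consists of $r\ge1$ copies of $c_0,\dots,c_\ell$, with repetitions of $o$. So $u^r=1$, and hence $u=1$. ∎

Lemma 7(c) provides the finiteness hypothesis when lengths are bounded. For LTL assignments we can do without a bound. The tool is the aperiodicity of LTL (see [6]), in the following form. Given finitely many LTL-formulas, there are a finite monoid $M$, a number $N$ and a homomorphism $\eta:\Sigma^*\to M$ such that $m^N=m^{N+1}$ for all $m\in M$, and such that the formulas agree on $s.\sigma$ and $t.\sigma$ whenever $\eta(s)=\eta(t)$.

**Lemma 12.** Suppose $\mu$ can lengthen and is not one-way. Let $f$ be a smooth colouring of $\mathrm{cone}(w)$ given by LTL-formulas, evaluated with any one fixed suffix. Then $\tilde f$ has finite range.

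*Proof.* Choose $\eta$ as above, so that $f(s)$ depends only on $\eta(s)$. By Lemma 7(c), it suffices to show that every sufficiently long $s$ in the cone has the same lift as a shorter word of the cone. There are three situations:

(i) $\mu$ has $\mathtt{cor}$, or has both $\mathtt{ins}$ and $\mathtt{loss}$;

(ii) its steps are $\mathtt{st}$, $\mathtt{st}^-$ and $\mathtt{ooo}$;

(iii) its steps are $\mathtt{st}$ and $\mathtt{st}^-$.

By Ramsey's theorem, a long word factors as $s=s'e_1e_2e_3e_4s''$, where $|s'|\ge|w|$ and the $e_i$ are nonempty words with the same idempotent image under $\eta$. In (ii) the cone uses finitely many states, so we can also require the $e_i$ to use the same set of states. In (iii) the number of runs is fixed, so we can take the $e_i$ within one long run.

In each situation there is a walk $e_2e_3=v_0,v_1,\dots,v_p=e_2$ in $\Sigma^*$. For $t_1,\dots,t_r$ on this walk, put
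$$\zeta(t_1,\dots,t_r)=s'\,e_1t_1\,e_1t_2\cdots e_1t_r\,e_4s''.$$
These words lie in the cone: in (i) they are long enough, in (ii) they use the same states as $s$, and in (iii) they differ from $s$ only in the length of a run. Let $\lambda$ be the class of the colours of $\zeta(v_0),\dots,\zeta(v_p)$. It is the class of a loop, since $\eta(v_0)=\eta(v_p)$.

We compare two walks from $\zeta(v_0,\dots,v_0)$ to $\zeta(v_p,\dots,v_p)$, with $r$ arguments. The first changes one argument all the way from $v_0$ to $v_p$ before starting on the next. By idempotence, each argument produces the same colour sequence as when $r=1$. So this walk has class $\lambda^r$.

The second changes every $v_0$ to $v_1$ from left to right, then every $v_1$ to $v_2$, and so on. In stage $j$ its words have images
$$\eta(s')\,\eta(e_1v_{j+1})^i\,\eta(e_1v_j)^{r-i}\,\eta(e_4s''),\qquad i=0,\dots,r.$$
Once $r\ge2N$, increasing $r$ merely repeats a colour in each stage. So the class of this walk is eventually independent of $r$.

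By Lemma 7(a), the two walks have the same class. Hence $\lambda^r=\lambda^{r+1}$ for large $r$, and $\lambda=1$. Thus $s=\zeta(v_0)$ has the same lift as the shorter word $\zeta(v_p)$. ∎

### 4.5 Putting the Schemes to Work

**Theorem 13.** Let $\mu$ be any star-free mutation, and consider schemes in $[\mu]$ and $[\mu^*]$.

(a) The set of LTL-laws is $\Pi^0_1$-hard, and so is not recursively enumerable.

(b) If $\mu$ is not elastic, the same holds for the set of laws and for the set of frame-valid schemes.

(c) If the steps of $\mu$ are among $\mathtt{loss}$, $\mathtt{st}^-$ and $\mathtt{ooo}$, the three sets coincide and are $\Pi^0_1$-complete.

*Proof.* The condition $u\ne1$ is $\Pi^0_1$-complete, and our schemes are computable from $u$. We reduce this condition to membership in each set. If $\mu$ is one-way, Lemma 9 does so for all three. So assume it is not.

Suppose $\mu$ cannot lengthen. Then lengths are bounded in every cone. By Lemmas 7(c) and 11, $\neg\Psi_u$ is frame-valid when $u\ne1$. By Lemma 10, it is not an LTL-law when $u=1$. This again handles all three sets.

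Suppose $\mu$ can lengthen. By Lemmas 10, 11 and 12, $\neg\Psi_u$ is an LTL-law iff $u\ne1$. This completes (a).

The only case left for (b) is that $\mu$ has $\mathtt{cor}$ and can lengthen but not shorten. Suppose $\Psi^+_u$ holds at $w$ under some assignment, and let $t$ witness its last conjunct. Then $t\neq\varepsilon$, since otherwise $t=w$, which has a phase. So $\mathrm{cone}(t)$ contains all words of length at least $|t|$. The words with a phase therefore have bounded length, and $u=1$ by Lemmas 7(c) and 11. Lemma 10 supplies the other direction.

For (c), note that $\mu$ is not elastic and its cones are finite. If a scheme is not frame-valid, it fails on the cone of some word. Renaming states, we may take that word to be over $a_1,\dots,a_n$. Every subset of its cone is then LTL-definable, so the scheme is not an LTL-law. These finite refutations can be enumerated, which gives the upper bound. ∎

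So no recursively enumerable set of laws can complete the list in [7], even for a single atomic mutation and its star. The proof also gives a result that does not mention EDMon.

**Corollary 14.** The logic of the cubes $\{0,1\}^n$, $n\ge1$, with one modal for Hamming distance at most one and with the universal modal, is $\Pi^0_1$-complete.

*Proof.* Take $\mu=\mathtt{cor}$. Each cube is a p-morphic image of some $\Sigma^n$, so $\neg\Psi_u$ is valid on cubes when $u\ne1$. When $u=1$, run the construction of Lemma 10 on $\{0,1\}^{2L}$, with $x$ and $y$ counting the ones in the two halves. Refutations are finite, which gives the upper bound. ∎

Finally, for frame validity the restriction in Theorem 13(b) cannot simply be dropped.

**Theorem 15.** For the elastic mutation $\mu=\mathtt{loss}\cup\mathtt{loss}^-$, frame validity of schemes in $[\mu]$ and $[\mu^*]$ is decidable.

*Proof.* Let $\Lambda$ be the logic of all reflexive symmetric relations together with their transitive closures. It is a fragment of PDL with converse, so it is decidable and has the finite model property [10]. Every member of $\Lambda$ is frame-valid.

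A scheme outside $\Lambda$ fails on a finite connected reflexive graph. By unravelling, it fails on a countable tree $T$, with closeness and the universal relation. Choose a surjection $b:\Sigma\to T$. Let $F(\varepsilon)$ be any vertex, and put $F(s.a)=r_{b(a)}(F(s))$ for each state $a$.

Inserting a state changes the vertex reached at that position to a close one, and the later maps preserve closeness. Appending a suitable state reaches any prescribed neighbour. So $F$ is a p-morphism onto $T$ for both modals, and the scheme is not frame-valid. ∎

For this channel, then, the schemes valid for all sets of messages are decidable, while those valid for all LTL properties cannot even be enumerated.

## 5 Conclusion

Iterated noise obeys one of eight familiar logics. A language that can speak both of bounded noise and of its iteration also detects that noise leaves no holes in the space of messages, and this is enough to encode the word problem.

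Two questions remain. First, for elastic $\mu$ we have settled the LTL-laws but not the laws. We have not shown the map in Theorem 15 to be definable, so we do not know on which side the laws of $\mathtt{loss}\cup\mathtt{loss}^-$ fall.

Second, the argument of §4.1 shows that a p-morphic image of a Hamming cube has finite fundamental group once its triangles and squares are filled in. We do not know whether every finite connected reflexive graph with this property is such an image. A positive answer would describe the logic of Corollary 14 in purely topological terms.
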